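# Nonparametric Range-Based Multiscale Smoothing Spot Volatility Estimation for Diffusion Models with Time-Varying Infinite Variation Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate spot volatility from noise-free open, high, low and close prices on \(n\) intervals. The volatility is positive and has a Brownian modulus of continuity. The jumps have activity at most \(r\in(1,2)\), and their compensator has an arbitrary shape but is Hölder continuous in time, of order \(\kappa\in[0,1/2]\). Our estimator smooths reciprocal ranges and then removes the jump bias at many scales, using intervals whose high or low is very close to the open. It is asymptotically normal when \(r<\min(3/2+\kappa,7/4)\), at rate \(n^{1/4}\) if the volatility is a continuous Itô process. Above this threshold no estimator attains that rate uniformly. For \(r\le7/4\), the minimax error is, up to logarithmic factors, \(n^{-a}\) with
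\[
a=\min\Big\{\frac14,\ \frac{3(2-r)}{18-8r-4\kappa},\ 1-\frac r2+\kappa\Big\}.
\]

## 1. Introduction

Diffusion processes are the standard models for security prices, and their spot volatility is a basic input to pricing and risk management. It is hardest to estimate when the price also has many small jumps, because such jumps resemble Brownian fluctuations.

We study the logarithmic price
\[
X_u=X_0+\int_0^u\alpha_v\,dv+\int_0^u\beta_v\,dW_v+M_u+N_u,\qquad u\in[0,T].\tag{1}
\]
Here \(W\) is a Brownian motion, \(M\) is a purely discontinuous local martingale whose jump measure has compensator \(F_u(dz)\,du\), and \(N\) is a step process with finitely many jumps. The coefficients may be random, and no independence is assumed.

Let \(\delta=T/n\) and \(t_i=i\delta\). On each *bar* \([t_{i-1},t_i]\) we observe the *candlestick*, which consists of the two end values, the supremum and the infimum of \(X\). The target is \(\beta_t^2\) at a fixed \(t\in(0,T)\).

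For \(M=N=0\), Kristensen [1] and Fan and Wang [2] smoothed squared returns with a kernel \(K\) and a bandwidth \(h\), obtaining
\[
\sqrt{h/\delta}\,\big(\hat\beta_t^2/\beta_t^2-1\big)\xrightarrow{d}N\Big(0,\,2\int K^2\Big).\tag{2}
\]
Squared ranges have variance factor about \(0.407\) in place of \(2\) [3, 4]. Cai [5] smoothed squared ranges twice and stated a central limit theorem for continuous prices, with \(h=\delta^{1/2}/\log(1/\delta)\). Remark 5 discusses its normalization. Li, Wang and Zhang [6] and Bollerslev, Li and Li [7] reduced the variance further by using the whole candlestick. Jump-robust estimators based on ranges or wicks were given in [8, 9].

Under infinite variation jumps, the closest results use returns. The rate \(n^{1/4}\) was obtained for activity below \(4/3\) in [10, 11]. Boniece, Figueroa-López and Zhou [12] reached \(3/2\) by truncation and \(20/11\) by debiasing. They assume a stable-like Lévy density, scaled by a continuous Itô process. Without a shape restriction there is a barrier: Jacod and Reiß [13, Theorem 3.1] showed that no return-based estimator has a uniform rate faster than
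\[
(n\log n)^{(2-r)/2}\tag{3}
\]
over bounded classes of Lévy processes of activity \(r>1\). Returns therefore cannot give the rate \(n^{1/4}\) when \(r>3/2\).

In this paper, we extend the central limit theorem of [5] to model (1) and past this barrier. We impose no shape or symmetry on the jumps. For spot volatility, the gain from highs and lows turns out to depend on the time regularity \(\kappa\) of \(F_u\). Put \(s=2-r\) and
\[
b=\frac{3s}{2\{1+4s-2\min(\kappa,s)\}},\qquad a=\min\Big\{\frac14,\ b,\ \frac s2+\kappa\Big\}.\tag{4}
\]
Under the conditions of Section 2, Theorem 1 attains the exponent \(\min(a,s)\), Theorem 2 gives asymptotic normality for \(r<\min(3/2+\kappa,7/4)\), and Theorem 3 shows that no estimator has an exponent above \(a\). The bounds agree whenever \(a\le s\), and in particular for all \(r\le7/4\). Our results and those of [12] do not contain one another.

## 2. Nonparametric Range-Based Multiscale Smoothing Spot Volatility Estimation

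Fix \(r\in(1,2)\), \(\kappa\in[0,1/2]\) and \(A\ge2\). Write
\[
\ell=\log n,\qquad \varepsilon=\delta^{s/2},\qquad \phi(x)=\{x\log(eT/x)\}^{1/2}.
\]
For a difference \(F\) of measures that integrate \(|z|^r\), define
\[
\|F\|=\sup\Big\{\Big|\int f\,dF\Big|:\ f\text{ absolutely continuous},\ f(0)=0,\ |f'(z)|\le|z|^{r-1}\Big\}.
\]
If \(F\ge0\), then \(\|F\|=r^{-1}\int|z|^r\,dF\). We use the following conditions.

**T1** \(|\alpha_u|\le A\), and the expected number of jumps of \(N\) is at most \(A\).

**T2** \(1/A\le\beta_u\le A\) and \(|\beta_u-\beta_v|\le A\phi(|u-v|)\).

**T3** \(\|F_u\|\le A\) and \(\|F_u-F_v\|\le A|u-v|^\kappa\).

**T4** \(K\) has bounded variation, is supported in \([-1,1]\), and satisfies \(\int K=1\).

Let \(\mathcal P\) be the class of models satisfying T1–T3.

**Remark 1.** T2 is a pathwise form of the modulus condition in [5], with positivity added and differentiability dropped. By Lévy's modulus theorem it holds, with a random \(A\), for positive continuous Itô processes with locally bounded coefficients.

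**Remark 2.** For a suitable \(A\), T3 covers the integral of any bounded, adapted, \(\kappa\)-Hölder process against any pure-jump Lévy martingale whose Lévy measure integrates \(|z|^r\). Large jumps can be placed in \(N\). For \(\kappa=0\), T3 is only a boundedness condition.

Define
\[
U_i=\delta^{-1/2}\Big(\sup_{[t_{i-1},t_i]}X-X_{t_{i-1}}\Big),\qquad
D_i=\delta^{-1/2}\Big(X_{t_{i-1}}-\inf_{[t_{i-1},t_i]}X\Big),\qquad R_i=U_i+D_i .
\]
Let \(\lambda_p\) be the \(p\)th moment of the range of \(W\) on \([0,1]\). Set \(\eta_0=1\) and \(\eta_j=2^{-j}\ell^{-2}\) for \(j\ge1\). Our crude estimators of \(1/\beta\) are
\[
Z_{i,0}=\frac1{\lambda_{-1}R_i},\qquad
Z_{i,j}=\sqrt{\frac\pi8}\ \frac{e^{-U_i/\eta_j}+e^{-D_i/\eta_j}}{\eta_j}\quad(j\ge1).\tag{5}
\]
Write \(S_hZ=\sum_iw_iZ_i\), where the weights \(w_i\) are proportional to \(K((t_{i-1}-t)/h)\) and sum to one. For large \(h/\delta\), T4 gives \(|w_i|\le C\delta/h\) and \(\sum|w_i|\le C\).

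Given bandwidths \(h\) and \(H\), put \(h_0=h\) and \(h_j=\max(h,H/\eta_j)\) for \(j\ge1\). Let \(J\) be the last index with \(h_J\le\min(t,T-t)/2\). The estimator is
\[
\hat\beta_t^2=\hat\Theta^{-2},\qquad
\hat\Theta=S_hZ_{\cdot,0}+\sum_{j=1}^JS_{h_j}(Z_{\cdot,j}-Z_{\cdot,j-1}),\tag{6}
\]
with \(\hat\beta_t^2=0\) if \(\hat\Theta=0\).

**Remark 3.** As \(j\) increases, \(Z_{i,j}\) becomes less biased and more variable. This reflects the behaviour near zero of the law of a Lévy supremum [14, 15]. The volatility cancels to leading order in the mean of \(Z_{i,j}-Z_{i,j-1}\), so this difference can be averaged over a longer window. The telescoping device is that of multilevel Monte Carlo [16].

## 3. The Convergence Rate and the Asymptotic Normality of the Estimator

Throughout, \(n\) is large, and \(C,c>0\) denote constants that are uniform over \(\mathcal P\).

**Theorem 1.** *Assume T1–T4. Let \(a'=\min(a,s)\), \(h=\delta^{2a'}\) and \(H=\delta^{1-2a'}\). Then, uniformly over \(\mathcal P\),*
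\[
\hat\beta_t^2-\beta_t^2=O_p(\ell^5\delta^{a'}).
\]

The statistics (5) are mixtures of indicators that the price stays in an interval. We therefore begin by expanding such probabilities.

Let \(I=(0,L)\), with \(0<L\le\infty\), and let \(d(y)\) be the distance from \(y\in I\) to its boundary. Let \(P_v\) be the Brownian semigroup killed on leaving \(I\). Functions on \(I\) are extended by zero. Put
\[
\omega=1+d^{1-r},\qquad k(v)=v^{-r/2}e^{-v/L^2},\qquad
\mathcal A_Fg(y)=\int\{g(y+z)-g(y)-zg'(y)\}F(dz).
\]

**Lemma 1.** *Let \(|f|\le\omega\) and \(0<v\le\bar v\). If \(g=P_vf\) or \(g=v\,\partial_vP_vf\), then on \(I\)*
\[
|g|\le Ck(v)(d\wedge1),\qquad |g'|\le Ck(v),\qquad |\mathcal A_Fg|\le C\|F\|k(v)\,\omega,
\]
*where \(C\) depends only on \(r\) and \(\bar v\).*

*Proof.* We first show that
\[
|g^{(j)}(y)|\le Cv^{-j/2}e^{-v/L^2}\min\{v^{(1-r)/2},\omega(y)\},\qquad j=0,1,2.\tag{7}
\]
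For \(L\ge1\), write \(P_vf\) as the Gaussian convolution of the extension of \(f\) by odd reflections. The \(j\)th space derivative of the Gaussian kernel, with or without \(v\partial_v\), is bounded by \(Cv^{-j/2}\) times the kernel of variance \(2v\). The singularities of the extension are at least one unit apart, and those farther than \(2\) from \(y\) contribute \(O(1)\). So (7) follows from \(E|x+W_{2v}|^{1-r}\le C(|x|+\sqrt v)^{1-r}\).

For \(L<1\), we have \(\omega\asymp d^{1-r}\), and we rescale to \(L=1\). Rescaled times up to \(1\) have just been treated. For larger times, (7) follows from the sine expansion, since \(\omega\) is integrable and the first eigenvalue is \(\pi^2/2>1\).

As \(g\) vanishes on the boundary, (7) gives the first two bounds. For the third, it suffices to prove
\[
|g'(y+z)-g'(y)|\le Ck(v)\omega(y)|z|^{r-1}.
\]
For \(|z|\ge d(y)/2\), this follows from \(|g'|\le Ck(v)\). For \(|z|<d(y)/2\), (7) bounds the left side by \(Ce^{-v/L^2}\omega(y)v^{-1/2}\min(1,|z|/\sqrt v)\), and \(\min(1,x)\le x^{r-1}\). □

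For \(y\in I\), define
\[
Q_v(F;y)=\int_0^vP_u\mathcal A_FP_{v-u}1(y)\,du .
\]

**Lemma 2.** *Let \(v\) lie in a compact subset of \((0,\infty)\), and put \(\gamma=(d(y)\wedge1)e^{-c/L^2}\). For signed \(F\),*
\[
|\partial_vP_v1(y)|\le C\gamma,\qquad |Q_v(F;y)|+|\partial_vQ_v(F;y)|\le C\|F\|\gamma.\tag{8}
\]
*Let \(Y=y+\int\alpha'\,du+W'+M'\), where \(W'\) is a Brownian motion and \(M'\) is a purely discontinuous local martingale with compensator \(F'_u(dz)\,du\). Suppose that \(|\alpha'_u|+\|F'_u-F\|\le\Delta\le1\) on \([0,v]\), for a deterministic \(F\) with \(\|F\|\le1\). Then the exit time \(\tau\) of \(Y\) from \(I\) satisfies*
\[
P(\tau>v)\le C\gamma,\qquad |P(\tau>v)-P_v1(y)-Q_v(F;y)|\le C(\|F\|^2+\Delta)\gamma.\tag{9}
\]

*Proof.* Write \(Q_v=v\int_0^1P_{vx}\mathcal A_FP_{v(1-x)}1(y)\,dx\). Lemma 1 bounds the integrand and its \(v\)-derivative by \(C\|F\|(d(y)\wedge1)k(vx)k(v-vx)\). This is integrable because \(r<2\), and (8) follows.

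Let \(\mu_v(f)=E[f(Y_v);\tau>v]\). The Burkholder–Davis–Gundy (BDG) inequality gives \(E\sup_{u\le v}|M'_u|^r\le C\). Tanaka's formula then bounds the expected local times of \(Y\) uniformly in the level. Since \(d^{1-r}\) is integrable near the boundary, the occupation formula gives \(\int_0^v\mu_u(\omega)\,du<\infty\).

For \(f\in C_c^\infty(I)\), Itô's formula for \(P_{v-u}f(Y_u)\), stopped at \(\tau\), gives
\[
\mu_v(f)=P_vf(y)+\int_0^vE\big[(\alpha'_u\partial_y+\mathcal A_{F'_u})P_{v-u}f(Y_u);\tau>u\big]\,du.\tag{10}
\]
To justify this, apply Itô's formula to the smooth reflected extension. It agrees with the zero extension on \(\bar I\). The two resulting processes differ only by a bounded jump at \(\tau\), which we compensate.

Identity (10) also holds at all earlier times. Letting \(f\uparrow\omega\) and using Lemma 1, we get
\[
\mu_u(\omega)\le C(d(y)\wedge1)k(u)+C\int_0^uk(u-x)\mu_x(\omega)\,dx .
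\]
The convolution powers of \(k\) are
\[
k^{*j}(u)=\frac{\Gamma(s/2)^j}{\Gamma(js/2)}\,u^{js/2-1}e^{-u/L^2}.
\]
Iteration therefore yields \(\mu_u(\omega)\le C(d(y)\wedge1)k(u)\), which proves the first part of (9). By dominated convergence, (10) now extends to measurable \(|f|\le\omega\). For such \(f\) it gives
\[
|\mu_u(f)-P_uf(y)|\le C(\|F\|+\Delta)(d(y)\wedge1)k(u).\tag{11}
\]

Finally, take \(f=1\) in (10). Replacing \((\alpha',F')\) by \((0,F)\) costs \(C\Delta\gamma\). Replacing \(\mu_u\) by \(P_u\) then costs \(C\|F\|(\|F\|+\Delta)\gamma\), by (11) and Lemma 1. □

The next lemma shows that the first-order effect of symmetric jumps disappears at small scales.

**Lemma 3.** *Let \(I=(0,\infty)\), \(0<\eta\le1\), and let \(F\) be symmetric, possibly signed. Put*
\[
Q_v^\eta(F)=\int_0^\infty\eta^{-2}e^{-y/\eta}Q_v(F;y)\,dy .
\]
*For \(v\) in a compact subset of \((0,\infty)\), we have \(|Q^\eta_v(F)|+|\partial_vQ^\eta_v(F)|\le C\|F\|\eta^s\).*

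*Proof.* Let \(\chi(\xi)=\int(1-\cos\xi z)F(dz)\), so that \(|\chi(\xi)|\le\|F\||\xi|^r\). Let \(\Pi(d\xi)=\eta\,d\xi/\{2\pi(1+\eta^2\xi^2)\}\).

Suppose first that \(F\ge0\). Let \(Y\) be the Lévy process started at zero with exponent \(\psi=\xi^2/2+\vartheta\chi\), and put \(G_\vartheta(v)=E\exp(-\sup_{u\le v}Y_u/\eta)\). The Baxter–Donsker formula for symmetric processes [17] (see also [14]) states that
\[
\int_0^\infty qe^{-qv}G_\vartheta(v)\,dv=\exp\Big\{-\int\log(1+\psi/q)\,d\Pi\Big\},\qquad q>0 .
\]
Frullani's integral and uniqueness of Laplace transforms give
\[
G_\vartheta=G_0+\sum_{j\ge1}\frac{G_0*g_\vartheta^{*j}}{j!},\qquad
g_\vartheta(v)=\frac1v\int e^{-v\xi^2/2}(e^{-\vartheta v\chi}-1)\,d\Pi .
\]
Here \(|g_\vartheta|\le\vartheta g\), where \(g(v)=\int\chi e^{-v\xi^2/2}\,d\Pi\) is integrable. Differentiating at \(\vartheta=0\) and comparing with (9), we obtain
\[
Q^\eta_v(F)=-\eta^{-1}(G_0*g)(v).
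\]
By linearity this identity also holds for signed \(F\).

The reflection principle gives
\[
\eta^{-1}G_0(v)=\sqrt{\frac2{\pi v}}\int_0^\infty e^{-y-\eta^2y^2/(2v)}\,dy,\tag{12}
\]
so \(\eta^{-1}(G_0+v|G_0'|)\le Cv^{-1/2}\). Also \(|g|+v|g'|\le C\|F\|\bar g\), where \(\bar g(v)=\int|\xi|^re^{-v\xi^2/4}\,d\Pi\). The function \(\bar g\) is decreasing, and
\[
\int_0^\infty\bar g=4\int|\xi|^{r-2}\,d\Pi=C\eta^s .
\]
Hence \(\bar g(v)\le C\eta^s/v\). Splitting the convolution at \(v/2\) bounds \(Q_v^\eta\). The derivative is bounded in the same way, using \(v(G_0*g)'=G_0*g+(vG_0')*g+G_0*(vg')\). □

Let \(E_i\) and \(\mathbb P_i\) denote conditioning on the information at \(t_{i-1}\). Put \(\rho=\varepsilon^2+\varepsilon\delta^\kappa+\phi(\delta)\).

**Lemma 4.** *Assume T1–T3 and \(N=0\). There are processes \(B_j\), \(j\ge0\), such that, for all bars used in (6),*
\[
|E_iZ_{i,j}-\beta_{t_{i-1}}^{-1}-B_j(t_{i-1})|\le C\rho,\qquad
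E_iZ_{i,j}^2\le C/\eta_j,\qquad \mathbb P_i(R_i<x)\le Ce^{-c/x^2}.\tag{13}
\]
*Moreover, for \(|u-v|\le x\) and \(\delta\le x\le T\),*
\[
|B_j(u)|\le C(\varepsilon\eta_j^s+\eta_j^21_{j\ge1}),\qquad
|B_j(u)-B_j(v)|\le C\ell^{1/2}(\varepsilon\eta_j^sx^\kappa+\eta_j^2x^{1/2}1_{j\ge1}).\tag{14}
\]

*Proof.* We work conditionally on the information at \(t_{i-1}\). Consider
\[
X^i_u=\delta^{-1/2}(X_{t_{i-1}+\delta u}-X_{t_{i-1}}),\qquad 0\le u\le2 .
\]
This rescaling replaces a jump measure \(F\) by \(F^\delta\), which is \(\delta\) times its image under \(z\mapsto z/\sqrt\delta\). We have \(\|F^\delta\|=\varepsilon\|F\|\).

Change time so that the continuous martingale part is a standard Brownian motion. Let \(v_0=\beta^2_{t_{i-1}}\). Lemma 2 applies with \(F=F^\delta_{t_{i-1}}/v_0\) and \(\Delta=C\{\varepsilon\delta^\kappa+\phi(\delta)\}\). In the new clock, the bar ends at a random time between \(v_0-C\phi(\delta)\) and \(v_0+C\phi(\delta)\). Survival is monotone in time. Hence (8) and (9) give
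\[
\mathbb P_i(y+X^i\text{ stays in }I\text{ on }[0,1])
=P_{v_0}1(y)+Q_{v_0}(F^\delta_{t_{i-1}}/v_0;y)+O(\rho\gamma),\tag{15}
\]
and this probability is at most \(C\gamma\).

Now integrate (15), using
\[
\frac1{R_i}=\int_0^\infty\!\!\int_0^\infty\frac{2\cdot1\{U_i<x,\ D_i<y\}}{(x+y)^3}\,dx\,dy,\qquad
\frac{e^{-D_i/\eta}}\eta=\int_0^\infty\frac{e^{-y/\eta}}{\eta^2}1\{D_i<y\}\,dy .
\]
The intervals are \((0,x+y)\) and \((0,\infty)\), respectively. In both cases the integral of \(\gamma\) is bounded, uniformly in \(\eta\). For \(U_i\) we use \(-X^i\), which reflects the jump measure. As \(Q\) is linear in \(F\), adding the terms for \(U_i\) and \(D_i\) leaves only the symmetrization \(F^{\delta,\mathrm{sym}}\).

This proves the first bound in (13), where, with \(v=\beta_u^2\),
\[
B_0(u)=\frac1{\lambda_{-1}}\iint\frac{2Q_v(F^\delta_u/v;y)}{(x+y)^3}\,dx\,dy,
\]
\[
B_j(u)=\frac1{\sqrt v}\int_0^\infty e^{-y}\big(e^{-\eta_j^2y^2/(2v)}-1\big)\,dy+\sqrt{\frac\pi2}\,Q_v^{\eta_j}(F_u^{\delta,\mathrm{sym}}/v),\qquad j\ge1 .
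\]
The first term of \(B_j\) comes from (12). It is \(O(\eta_j^2)\), and so is its \(v\)-derivative. Thus (14) follows from (8), Lemma 3, T2 and T3.

The bound \(C\gamma\), with \(I=(0,2x)\) and \(y=x\), gives the tail bound for \(R_i\). All moments of \(Z_{i,0}\) are therefore bounded. With \(I=(0,\infty)\), it gives \(E_i(e^{-2U_i/\eta}+e^{-2D_i/\eta})\le C\eta\), which completes (13). □

**Lemma 5.** *Assume T1–T4 and \(\delta^{3/4}\le h,H\le\delta^c\). Let \(j_0\) be the last index with \(h_{j_0}=h\). Uniformly over \(\mathcal P\),*
\[
\hat\Theta=\sum_iw_i\beta_{t_{i-1}}^{-1}+\sum_iw_i(Z_{i,j_0}-E_iZ_{i,j_0})+O_p(e_n).\tag{16}
\]
*On the right, the weights have bandwidth \(h\), the statistics are computed from \(X-N\), and*
\[
e_n=\ell\sqrt{\delta/H}+\ell^{-5/2}\sqrt{h+H}+\ell^{5/2}\varepsilon\big(H^\kappa\eta_{j_0}^{s-\kappa}+H^s\big)+\ell\rho+\ell\delta/h .
\]

*Proof.* We have \(J=O(\ell)\) and \(\eta_J\asymp H\). The levels up to \(j_0\) telescope, so
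\[
\hat\Theta=S_hZ_{\cdot,j_0}+\sum_{j>j_0}S_{h_j}(Z_{\cdot,j}-Z_{\cdot,j-1}).
\]

Suppose first that \(N=0\). At each level \(j>j_0\), the conditionally centred part is a sum of martingale differences. Its variance is at most \(C\delta/(h_j\eta_j)=C\delta/H\). Summing over levels gives the first term of \(e_n\).

In the conditional means at these levels, \(\beta^{-1}_{t_{i-1}}\) cancels. The remainders in (13) total \(O(\ell\rho)\). If each \(B_j(t_{i-1})\) is replaced by \(B_j(t)\), the bias terms telescope to \(B_J(t)=O(\varepsilon H^s+H^2)\). By (14), this replacement costs at most
\[
C\ell^{1/2}\varepsilon\sum_{j=j_0+1}^J\eta_{j-1}^s(H/\eta_j)^\kappa+C\ell^{1/2}\sum_{j\ge1}\eta_j^2(h+H/\eta_j)^{1/2}.
\]
The second expression is \(O(\ell^{-5/2}\sqrt{h+H})\). In the first, use \(\eta_{j-1}\le2\ell^2\eta_j\) and \(cH\le\eta_{j-1}\le\eta_{j_0}\). This gives the third term of \(e_n\).

Now suppose that \(N\) has at most \(p\) jumps. By T1, this has probability at least \(1-A/p\). At most \(p\) bars are changed. Divide each bar into \(p+1\) equal parts. At least one part has no jump of \(N\) in its interior. The tail bound in (13), applied on this finer grid, and a union bound give \(\max_iZ_{i,0}=O_p(\ell)\) for both \(X\) and \(X-N\). Also \(Z_{i,j}\le C/\eta_j\) for \(j\ge1\). The total change is \(O_p(\ell\delta/h+\ell\delta/H)\), which is \(O_p(e_n)\). □

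*Proof of Theorem 1.* Here \(H\le h\), and \(H/h\le\eta_{j_0}\le2\ell^2H/h\). The first sum in (16) is \(\beta_t^{-1}+O(\ell^{1/2}\delta^{a'})\). The second has variance at most \(C\delta/H=C\delta^{2a'}\). Furthermore,
\[
\varepsilon H^\kappa\eta_{j_0}^{s-\kappa}\le C\ell^2\delta^{3s/2-a'(4s-2\kappa)},\qquad
\varepsilon H^s=\delta^{3s/2-2sa'} .
\]
Both exponents are at least \(a'\), because \(a'\le b\). Finally \(\rho=O(\delta^{a'})\), because \(a'\le\min(s,s/2+\kappa,1/4)\). Thus \(\hat\Theta-\beta_t^{-1}=O_p(\ell^5\delta^{a'})\), and the claim follows from T2. □

Define \(\Lambda=4(\lambda_{-2}/\lambda_{-1}^2-1)\) and \(K_1(x)=\int_x^\infty K-1_{x<0}\).

**Theorem 2.** *Assume T1–T4 and \(r<\min(3/2+\kappa,7/4)\). Here \(A\) may be a finite random variable, and \(N\) needs only to have finitely many jumps. Take \(H=\ell^3\delta^{1/2}\).*

*(i) If \(h\ge\delta^{3/4}\) and \(h^2\ell/\delta\to0\), then*
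\[
\sqrt{h/\delta}\,\big(\hat\beta_t^2/\beta_t^2-1\big)\xrightarrow{d}N\Big(0,\Lambda\int K^2\Big).
\]

*(ii) Suppose that \(d\beta_u=\tilde\alpha_u\,du+\varsigma_u\,dW'_u\), where \(W'\) is a Brownian motion with \(d\langle W,W'\rangle_u=\varrho_u\,du\). Let \(\tilde\alpha\) be locally bounded, and let \(\varsigma\) and \(\varrho\) be continuous and adapted. If \(h/\sqrt\delta\to c_0\in(0,\infty)\), then*
\[
\frac{\hat\beta_t^2-\beta_t^2}{\delta^{1/4}\sqrt{V_t}}\xrightarrow{d}N(0,1),\qquad
V_t=\frac{\Lambda\beta_t^4}{c_0}\int K^2+4c_0\beta_t^2\varsigma_t^2\int K_1^2 .
\]

*Proof.* By the usual localization, stopping the coefficients and extending the probability space if necessary, we may assume that all bounds are deterministic.

We have \(j_0=0\). The condition on \(r\) says that \(s+\kappa>1/2\) and \(s>1/4\). Therefore
\[
e_n=O\big(\ell^{-1/2}\delta^{1/4}+\ell^6\delta^{(s+\kappa)/2}+\ell^6\delta^s+\ell\delta/h\big)=o\big(\sqrt{\delta/h}\big).
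\]

Let \(\zeta_i\) be the statistic \(Z_{i,0}\) computed from \(W\). The \(\zeta_i\) are independent and identically distributed, with mean \(1\), variance \(\Lambda/4\) and finite moments of all orders. By the BDG inequality, the expected uniform distance on \([0,1]\) between \(X^i\) and \(\beta_{t_{i-1}}\) times the rescaled Brownian path is \(O(\phi(\delta)+\varepsilon^{1/r})\). With (13), this gives
\[
\max_iE\big|Z_{i,0}-\zeta_i/\beta_{t_{i-1}}\big|^2\to0 .
\]
Orthogonality of martingale differences and T2 now turn (16) into
\[
\hat\Theta-\beta_t^{-1}=\sum_iw_i(\beta_{t_{i-1}}^{-1}-\beta_t^{-1})+\beta_{t-h}^{-1}\sum_iw_i(\zeta_i-1)+o_p\big(\sqrt{\delta/h}\big).\tag{17}
\]

In case (i), the first sum is \(O(\phi(h))=o(\sqrt{\delta/h})\). Since \((h/\delta)\sum w_i^2\to\int K^2\), Lyapunov's theorem and the delta method give the result.

In case (ii), a Taylor expansion and summation by parts show that the first sum in (17) equals
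\[
-\beta_{t-h}^{-2}\varsigma_{t-h}\sum_iK_1\Big(\frac{t_{i-1}-t}h\Big)\Delta_iW'+o_p(\sqrt h),
\]
where \(\Delta_iW'=W'_{t_i}-W'_{t_{i-1}}\).

It remains to check that the two sums are asymptotically uncorrelated. Write \(W'=\int\varrho\,dW+W''\), with \(W''\) orthogonal to \(W\). The variable \(\zeta_i-1\) is a stochastic integral against \(W\) over bar \(i\), so it is conditionally orthogonal to \(\Delta_iW''\). It is even in \(W\), so it is also conditionally orthogonal to \(\Delta_iW\). By continuity of \(\varrho\),
\[
\max_iE\big|E_i[(\zeta_i-1)\Delta_iW']\big|=o(\sqrt\delta).
\]
Apply the martingale central limit theorem, conditionally on the information at \(t-h\). After division by \(\delta^{1/4}\), the sums \(\sum w_i(\zeta_i-1)\) and \(\sum K_1\Delta_iW'\) converge to independent normal variables with variances \(\Lambda\int K^2/(4c_0)\) and \(c_0\int K_1^2\). Since \((\beta_{t-h},\varsigma_{t-h})\to(\beta_t,\varsigma_t)\), the delta method completes the proof. □

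**Remark 4.** The tuning in Theorem 2 uses neither \(r\) nor \(\kappa\). Part (i) covers the bandwidth of [5] and gives feasible confidence intervals. Parkinson's formula [3],
\[
\lambda_p=\frac{4}{\sqrt\pi}\,2^{p/2}(1-2^{2-p})\,\Gamma\Big(\frac{p+1}2\Big)\zeta(p-1),
\]
where \(\zeta\) is the Riemann zeta function, extends analytically to negative \(p\). It gives \(\Lambda=\pi^5/\{49\zeta(3)^2\}-4\approx0.322\), compared with \(0.407\) for squared ranges. We do not claim that this constant is optimal.

**Remark 5.** Theorem 2 of [5] uses the normalization \(\sqrt{\epsilon h}/\delta\), where \(\epsilon=o(h)\) is the half-width of the first smoothing window. This cannot hold when \(\epsilon/\delta\to\infty\). For \(X=W\), that estimator is a weighted sum of \(O(h/\delta)\) independent normalized squared ranges. Its weights are \(O(\delta/h)\) and sum to \(1+o(1)\). It is therefore asymptotically normal with variance of order \(\delta/h\). The discrepancy arises because the first-step averages overlap.

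## 4. The Optimality of the Estimator

**Theorem 3.** *For all \(r\in(1,2)\), \(\kappa\in[0,1/2]\) and \(A\ge2\),*
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta^2}\ \sup_{P\in\mathcal P}P\big(|\tilde\beta^2-\beta_t^2|\ge\delta^a\ell^{-14}\big)\ge\frac12,
\]
*where the infimum is over all estimators based on the \(n\) candlesticks.*

We first bound the information in the high and the close of a single interval. Write \(d_H^2(p,p_0)=\int(\sqrt p-\sqrt{p_0})^2\).

**Lemma 6.** *Let \(n^{-C}\le\theta,\eta\le n^{-c}\) and \(0\le\vartheta\le\theta\). Let \(Y\) be the centred Lévy process with Brownian variance \(1-\vartheta\) and Lévy density \(\vartheta(4\eta^3)^{-1}e^{-|z|/\eta}\). The squared Hellinger distance between the laws of \((\sup_{[0,1]}Y,Y_1)\) and \((\sup_{[0,1]}W,W_1)\) is at most \(C\theta^2\eta\ell\).*

*Proof.* The characteristic exponent is
\[
\psi(\xi)=\frac{\xi^2}2\Big(1-\vartheta+\frac\vartheta{1+\eta^2\xi^2}\Big).
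\]
Thus \(\log Ee^{zY_1}\le z^2\) for \(|z|\le1/(2\eta)\), and Doob's inequality gives
\[
P\Big(\sup_{[0,1]}|Y|>x\Big)\le2e^{-x^2/4},\qquad x\le1/\eta.\tag{18}
\]

Let \(z_1,z_2\) be the roots with positive real part of
\[
(\eta^2z^2-1)(z^2-2q)=\vartheta\eta^2z^4.\tag{19}
\]
At an independent exponential time of rate \(q>0\), the variables \(\sup Y\) and \(\sup Y-Y\) are independent, by the Wiener–Hopf factorization. For double exponential jumps [18], their common density is
\[
f_q(x)=\frac{z_1z_2}{z_2-z_1}\big\{(1-\eta z_1)e^{-z_1x}+(\eta z_2-1)e^{-z_2x}\big\}.
\]
For \(q\notin(-\infty,0]\), equation (19) has no purely imaginary root. As \(f_q\) is symmetric in \(z_1,z_2\), it extends analytically to this cut plane. There \(|f_q(x)|\le|z_1z_2|(|1-\eta z_1|x+\eta)\), which grows at most polynomially in \(|q|\), \(1/\eta\) and \(x\).

Put \(\sigma=x+y\). Laplace inversion gives the joint density of the two variables at time \(1\):
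\[
p(x,y)=\frac1\pi\int_{\mathbb R}e^{z^2/2}f_{z^2/2}(x)f_{z^2/2}(y)\,\frac{du}z,\qquad z=1+\sigma+iu.\tag{20}
\]
To justify the contour, integrate against a compactly supported test function and divide the transform by a high power of \(q\). Then move the Bromwich line to a parabola and differentiate in time. For \(\vartheta=0\), (20) gives \(p_0=\sqrt{2/\pi}\,\sigma e^{-\sigma^2/2}\).

Suppose that \(\sigma\le\ell\). The region \(|u|>3\ell\) contributes \(O(e^{-3\ell^2})\) to (20). For \(|u|\le3\ell\), equation (19) gives \(z_1=z\{1+O(\theta\eta^2\ell^2)\}\) and \(\eta z_2=1+O(\theta)\). Also
\[
\frac{z_2(1-\eta z_1)}{z_2-z_1}=1-\frac{z_1(\eta z_2-1)}{z_2-z_1}=1+O(\theta\eta\ell).
\]
It follows that \(f_{z^2/2}(x)=ze^{-zx}\{1+O(\theta\eta\ell+\theta e^{-x/(2\eta)})\}\). Since \(|e^{z^2/2-z\sigma}|=e^{(1-\sigma^2-u^2)/2}\), we obtain
\[
|p-p_0|\le C\theta\big(\eta\ell+e^{-x/(2\eta)}+e^{-y/(2\eta)}\big)(1+\sigma)e^{-\sigma^2/2}.
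\]
Consequently
\[
\iint_{\sigma\le\ell}\frac{(p-p_0)^2}{p_0}\le C\theta^2\{\eta^2\ell^2+\eta\log(1/\eta)\}\le C\theta^2\eta\ell .
\]
By (18), each law gives mass at most \(2e^{-\ell^2/36}\) to \(\{\sigma>\ell\}\), which is negligible. □

*Proof of Theorem 3.* For whichever term attains the minimum in (4), we construct two models in \(\mathcal P\). Their values of \(\beta_t^2\) are separated by at least \(\delta^a\ell^{-13}/2\), and the total variation distance between their observations tends to zero. The two-point testing bound then proves the theorem.

Let \(\nu=\lceil\ell^2\rceil\) and \(m=2\nu^2+2\). Divide each bar into \(m\) equal *cells*. In *cell units*, time is measured in multiples of \(\delta/m\) and space in multiples of \(\sqrt{\delta/m}\). The *skeleton* of a bar consists of its values at \(0,1,\dots,m\), relative to the open.

Call an integer time *safe* if the path is then more than \(2\ell\) from both the maximum and the minimum of the skeleton so far. A safe time is produced by an increment above \(5\ell\) over \(\nu\) cells, followed by an increment in \((-3\ell,-2\ell)\) over \(\nu\) cells. For Brownian motion this has probability bounded away from zero. The same holds for the processes of Lemma 6, whose normalized increments are asymptotically standard normal. There are \(\nu\) independent trials before time \(m-2\). So a safe time at most \(m-2\) exists with probability \(1-o(n^{-2})\).

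*Case 1: \(a=b<1/4\).* Put \(\theta=\delta^b\ell^{-4}\) and
\[
(h,x)=\begin{cases}(\delta^{2b},\ \delta^{b(1-2\kappa)/s}),&\kappa<s,\\ (1,\ \delta^{b/s}),&\kappa\ge s.\end{cases}
\]
In both cases \(\delta^{2b}hx=\delta^{3/2}\). The first model is \(X=W\). The second has \(\alpha=N=0\) and
\[
\beta_u^2=1-\vartheta_u,\qquad F_u(dz)=\vartheta_u(4x^3)^{-1}e^{-|z|/x}\,dz .
\]
At grid points, set \(\vartheta_{t_i}=\theta(1-|t_i-t|/h)^+\). Within each bar, \(\vartheta\) is constant except on one *transition cell*, where it is linear. This is the first cell that starts at a safe time, or the last cell if there is none.

Then \(\vartheta\) is adapted, \(\vartheta_t\ge\theta/2\), and \(|\vartheta_u-\vartheta_v|\le\theta\min(1,m|u-v|/h)\). Conditions T2 and T3 hold because
\[
\theta(m/h)^{1/2}+\theta x^{-s}(m/h)^\kappa=O(\ell^{-2}).
\]
In cell units the jump scale is \(\eta=x\sqrt{m/\delta}\le\sqrt m\,\delta^{1-4b}\). Lemma 6 therefore applies, with the bound \(\mathcal D=C\theta^2\eta\ell\).

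We next replace each candlestick by a record that needs only one extreme per cell. Record the skeleton. For each cell other than the transition cell, record its high if it starts in the upper half of the skeleton's range, and its low otherwise. Use the same rule in both models.

With probability \(1-o(n^{-2})\), the transition cell starts at a safe time, and the path stays within \(2\ell\) of its starting value on every cell. Here we use (18), whose proof also covers the transition cell. On this event the skeleton's range exceeds \(4\ell\), so the record determines the candlestick.

We now compare the laws of the records. The increment of the transition cell has the law corresponding to the average of \(\vartheta\) on that cell. Thus each skeleton increment, given the previous ones, is within squared Hellinger distance \(\mathcal D\) of a Brownian increment. Successive integration of the affinities gives \(d_H^2\le m\mathcal D\) for the skeletons.

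Given the skeleton, the cells are independent bridges, with parameters determined by earlier skeleton values. Consider the two conditional laws of the high of a non-transition cell, given its increment. By the triangle inequality, their squared Hellinger distance has mean at most \(4\mathcal D\) under the Brownian model. By symmetry, the same holds for the low. Hence the records satisfy
\[
d_H\le\sqrt{m\mathcal D}+\sqrt{8m\mathcal D}.
\]
Different bars are independent, and only \(O(h/\delta)\) of them differ in law. The squared Hellinger distance between the complete records is at most
\[
C(h/\delta)\,m\,\theta^2\eta\ell=O(\ell^{-1}).
\]
So the total variation distance between the candlestick samples tends to zero.

*Case 2: \(a=1/4\).* Use the same construction with \(F=0\), \(h=\sqrt\delta\) and \(\theta=\delta^{1/4}\ell^{-4}\). For Brownian variance \(v\), the density \(p_0\) becomes \(\sqrt{2/\pi}\,v^{-3/2}\sigma e^{-\sigma^2/(2v)}\). Its affinity with \(p_0\) is \(\{2\sqrt v/(1+v)\}^{3/2}\). We may therefore take \(\mathcal D=C\theta^2\), and \((h/\delta)m\mathcal D\to0\).

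*Case 3: \(a=s/2+\kappa\).* As in [13], we match characteristic functions at low frequencies. We place the jumps where they cannot create a high or a low. Put \(\theta=\delta^a\ell^{-13}\).

The power series of \(\arcsin^2\) gives \(x^2=\sum_{j\ge1}c_j\sin^{2j}(x/2)\) for \(|x|\le\pi\), with \(c_j>0\) and \(\sum c_j=\pi^2\). Truncating at \(j=\nu\), we obtain numbers \(a_j\) with \(\sum|a_j|\le\pi^2\) and
\[
\Big|x^2-\sum_{j=1}^\nu a_j(1-\cos jx)\Big|\le\pi^24^{-\nu},\qquad|x|\le1.\tag{21}
\]
Let \(\mathcal G_0\) put mass \(\theta m\nu^2a_j^+/4\) at each of the points \(\pm j/\nu\). Define \(\mathcal G_1\) in the same way with \(a_j^-\). Both measures live on \([-1,1]\), and their masses tend to zero.

Model \(k\in\{0,1\}\) has \(\beta^2=1+k\theta\) and \(\alpha=N=0\). On each bar, in cell units, write the continuous part as \(\tilde W(\beta^2u)\), with \(\tilde W\) a standard Brownian motion. Let \(\tau\) be the first safe time of \(\tilde W\). If \(\tau\le m-2\), add jumps on \([\tau/\beta^2,\tau/\beta^2+1]\), with compensator \(\mathcal G_k\) times the symmetric triangular density of that interval. Otherwise add none. In the original units, both constants in T3 are at most
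\[
C\theta m\nu^2(m/\delta)^{s/2+\kappa}=O(\ell^{-1}).
\]
So both models belong to \(\mathcal P\).

A candlestick is unchanged by a time change within its bar, so we may use the clock of \(\tilde W\). On \(\{\tau\le m-2\}\), the path consists of three pieces, whose increments are independent given \(\tau\).

1. The path up to \(\tau\) has the same law in both models.
2. The stretch \([\tau,\tau+2+k\theta m]\) contains all the jumps.
3. The rest is a Brownian path of length \(m-2-\tau\) in both models.

By Gaussian and Poisson tail bounds, the middle piece stays within \(2\ell\) of its starting point with probability \(1-o(n^{-2})\). Since \(\tau\) is safe, it then affects the candlestick only through its increment. This increment has characteristic function
\[
\exp\Big\{-\xi^2-\tfrac12k\theta m\xi^2-\int(1-\cos\xi z)\,\mathcal G_k(dz)\Big\}.
\]
By (21), the two functions differ by at most \(C4^{-\nu}e^{-\xi^2}\) for \(|\xi|\le\nu\). Elsewhere they differ by at most \(e^{-\xi^2}\). The two densities therefore differ uniformly by \(O(4^{-\nu})\), and each has mass \(o(n^{-2})\) outside \([-2\ell,2\ell]\). The total variation distance is thus \(o(n^{-2})\) per bar and \(o(1)\) for the sample. □

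**Remark 6.** We have \(a=1/4\) exactly when \(r\le\min(3/2+\kappa,7/4)\). So the threshold in Theorem 2 cannot be raised for any estimator with a uniform rate. Each term of (4) is needed. For example, at \(r=5/3\) the minimax exponent is \(1/6\) for \(\kappa=0\), \(3/13\) for \(\kappa=1/12\), and \(1/4\) for \(\kappa\ge1/6\).

**Remark 7.** For large \(A\), the Lévy processes used in [13] belong to \(\mathcal P\), so (3) limits all return-based estimators on this class. If \(r>3/2\) and \(\kappa>0\), then \(\min(a,s)>s/2\), and Theorem 1 beats every such estimator by a power of \(n\). If \(r>3/2\) and \(\kappa=0\), then \(a=s/2\), and the exponent in (3) is a barrier for candlesticks as well.

## 5. Conclusions

Under T1–T4, smoothing at many scales extends range-based spot volatility inference to infinite variation jumps of arbitrary shape. The estimator is asymptotically normal for \(r<\min(3/2+\kappa,7/4)\), and it reaches the rate \(n^{1/4}\) for continuous Itô volatility. For \(r>3/2\), highs and lows beat the exponent that limits returns exactly when \(\kappa>0\).

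The minimax rate is determined up to logarithmic factors whenever \(a\le2-r\). This includes all \(r\le7/4\), and all \(r<2\) when \(\kappa\le1-r/2\). In the remaining cases our bounds do not meet. The analysis assumes exact highs and lows and does not cover microstructure noise.
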